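# Local Planning in the (min,+) Subsemimodule: Query Complexity with and without Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many simulator queries are needed to plan from one state of a Markov Decision Process (MDP) whose optimal value function lies in the $(\min,+)$ span of $k$ basis functions. For discounted MDPs the answer is $2^k$ up to polynomial factors, whatever the number of states. Our algorithm tolerates an inexact basis, and at the given state it matches the policy guarantee of the $(\min,+)$ Projected Bellman Equation. For undiscounted episodes of length $H$ the answer is different. For fixed $k$ and accuracy $\epsilon$ it lies, up to logarithmic factors, between $H^{\sqrt{2k}}\epsilon^{-2}$ and $H^{\sqrt{2k}+5}\epsilon^{-2}$. Thus the exponent of the horizon is bounded in the discounted case and grows like $\sqrt{k}$ in the episodic case. This separation holds even with two actions.

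## 1 Introduction

Consider an MDP with $n$ states and $d$ actions. Its optimal value function $J^*$ is the fixed point of the Bellman operator $T$. When $n$ is too large for $J^*$ to be stored, Approximate Dynamic Programming (ADP) searches a family of functions described by $k\ll n$ weights.

Chandrashekar and Bhatnagar [1] take this family to be the subsemimodule of functions
$$\Phi\otimes r=\min_{1\le j\le k}\,(\phi_j+r(j)).$$
They solve the $(\min,+)$ Projected Bellman Equation (MPPBE) $\Phi\otimes r=\Pi_MT(\Phi\otimes r)$, where $\Pi_M$ maps a function to its least upper bound in the family. For discount factor $\alpha$, their results show that the resulting greedy policy $\tilde u$ satisfies
$$\|J^*-J_{\tilde u}\|_\infty\le\frac{4\zeta}{(1-\alpha)^2},\qquad \zeta=\min_r\|J^*-\Phi\otimes r\|_\infty. \tag{1}$$
Their algorithm, MPADP, stores only $k$ numbers, but every iteration scans all $n$ states. In this paper we ask how much of that scan is necessary when only one initial state matters and the MDP is accessed through a simulator.

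Without a basis, the dependence on $n$ can be removed at a cost exponential in the horizon [6]. Max-plus and min-plus methods that avoid the full scan use prescribed test functions or a given batch of data [2, 3, 4, 5], and their accuracy depends on that choice. For conventional linear approximation, efficient planning is possible given suitable core states [7]. General function classes have been treated under coverability assumptions on the dynamics [11].

The closest work is that of Weisz et al. [8], whose access model we adopt. When $J^*$ is linear in $k$ conventional features, their planner makes $\mathrm{poly}((kH/\epsilon)^d)$ queries, in both the episodic and the discounted setting. Exponential lower bounds hold when $d$ grows [9, 10]. These results do not cover $(\min,+)$ spans. Enumerating the weights is possible, but a grid has $(H/\epsilon)^{\Theta(k)}$ points even if the weights are known to lie in $[0,H]$.

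Write $H$ for the episode length or for $1/(1-\alpha)$. Our contributions are the following.

1. For discounted MDPs, we attain (1) at the initial state, up to an additive $\epsilon$, with $2^k\,\mathrm{poly}(k,d,H,1/\epsilon)$ queries (Theorem 5).
2. We show that the base $2$ is optimal, even for deterministic MDPs with $\zeta=0$ (Theorem 9).
3. For episodic MDPs with $\zeta=0$, we give a planner whose horizon exponent is $\sqrt{2k}+5$ (Theorem 8).
4. We show that the exponent $\sqrt{2k}$ is necessary, and that $\sqrt k$ is necessary already with two actions (Theorem 12).

The upper bounds assume nothing about the dynamics or the size of the features.

Section 2 describes the model, and Section 3 gives the property of $\Pi_M$ on which both algorithms rest. Sections 4 and 5 treat discounted and episodic MDPs. Section 6 constructs the hard instances, and Section 7 concludes.

## 2 Discounted and Episodic Markov Decision Processes

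Let $[k]=\{1,\dots,k\}$. The state space $S$ is finite, the action set is $[d]$, the rewards are $g(s,a)\in[0,1]$, and the transition probabilities are $p_a(s,s')$. An initial state $s_0$ is given.

- In a *discounted* MDP, $0<\alpha<1$ and $H=1/(1-\alpha)$.
- In an *episodic* MDP, $\alpha=1$ and $S$ is partitioned into stages $S_0\ni s_0,\dots,S_{H-1}$. Transitions lead from $S_h$ to $S_{h+1}$, and the episode ends after the reward in $S_{H-1}$.

In both cases $0\le J^*\le H$ and
$$J^*(s)=\max_aQ^*(s,a),\qquad Q^*(s,a)=g(s,a)+\alpha\sum_{s'}p_a(s,s')J^*(s').$$
The sum is empty in the last stage of an episode.

The feature matrix $\Phi$ has real columns $\phi_1,\dots,\phi_k$. No bound on its entries is used, so a large constant can stand for $+\infty$. As in [8], one weight vector serves all stages.

A *local planner* is given $s_0$ and its row of $\Phi$. A query consists of an action $a$ and a state $s$ seen earlier. It returns $g(s,a)$, an independent sample $s'\sim p_a(s,\cdot)$, and the row of $s'$.

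Let $q_{\rm disc}(k,d,H,\epsilon)$ and $q_{\rm epi}(k,d,H,\epsilon)$ be the least numbers of queries with which a planner can estimate $J^*(s_0)$ to within $\epsilon$, with probability at least $2/3$, on every instance with $\zeta=0$. Throughout, $\epsilon,\delta\in(0,1)$.

To *expand* a state $s$ is to query every action $N$ times at $s$. Let $s'_{a,1},\dots,s'_{a,N}$ be the states returned for action $a$. Write $Y(s)$ for the set of all returned states, and $Y(B)=\bigcup_{s\in B}Y(s)$. For a function $V$, put
$$\hat Q_V(s,a)=g(s,a)+\frac{\alpha}{N}\sum_{i=1}^NV(s'_{a,i}),\qquad (\hat TV)(s)=\max_a\hat Q_V(s,a).$$
The expansion is *$\eta$-accurate* if $|\hat Q_{J^*}(s,a)-Q^*(s,a)|\le\eta$ for all $a$.

**Lemma 1.** If $N\ge\Lambda H^2/\eta^2$, then, conditionally on the past, an expansion is $\eta$-accurate with probability at least $1-2de^{-2\Lambda}$. If it is $\eta$-accurate, $D\ge0$ and $V\le J^*+D$ on $Y(s)$, then
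$$\hat Q_V(s,a)\le Q^*(s,a)+\alpha D+\eta\quad\text{for all }a.$$
Likewise, $V\ge J^*-D$ on $Y(s)$ implies $\hat Q_V(s,a)\ge Q^*(s,a)-\alpha D-\eta$.

**Proof:** The first claim is Hoeffding's inequality with a union bound over actions. The others hold because $\hat Q_V-\hat Q_{J^*}$ is $\alpha$ times an average of values of $V-J^*$ on $Y(s)$. ∎

## 3 Projections and Contact Sets

Let $U$ be a real function on a nonempty set $X\subseteq S$. By the standard formula for $\Pi_M$ [1, 3], its projection on $X$ has the weights $\max_{s\in X}(U(s)-\phi_j(s))$.

**Definition.** A *contact set* $C(U,X)$ consists of one maximizer of $U-\phi_j$ over $X$ for each $j\in[k]$.

A contact set has at most $k$ states and can be found without knowing any weights. Yet it contains a state where $U$ most exceeds any given member of the subsemimodule.

**Lemma 2.** For every $r\in\mathbb R^k$,
$$\max_X\,(U-\Phi\otimes r)=\max_{C(U,X)}(U-\Phi\otimes r).$$

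**Proof:** We have $U-\Phi\otimes r=\max_j(U-\phi_j-r(j))$. Exchange the two maxima. ∎

For the analysis, fix a minimizer $\bar r$ in (1) and write $\bar J=\Phi\otimes\bar r$. Let $\iota(s)$ be the least $j$ with $\bar J(s)=\phi_j(s)+\bar r(j)$. In the terminology of [1], this column *participates* in row $s$. The planner knows none of $\bar r$, $\iota$ and $\zeta$. For nonempty $I\subseteq[k]$, put $\Phi_I\otimes r=\min_{j\in I}(\phi_j+r(j))$.

**Lemma 3.** Let $V=\Phi_I\otimes r$ and $D=\zeta+\max_{j\in I}|r(j)-\bar r(j)|$. Then $V\ge J^*-D$ on $S$. If $\iota(C(V,X))\subseteq I$, then also $V\le J^*+D$ on $X$.

**Proof:** Deleting columns can only raise a minimum, so $V\ge\bar J-(D-\zeta)\ge J^*-D$. If $\iota(s)\in I$, then $V(s)\le\bar J(s)+D-\zeta$. By Lemma 2 this inequality extends from $C(V,X)$ to $X$. Finally, $\bar J\le J^*+\zeta$. ∎

## 4 (min,+) Local Planning Algorithm for Discounted MDPs

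We run the MPADP iteration for every subset of the columns, on a common pool of states. One of these subsets consists of exactly the columns that participate in the pool. For that subset, either the iteration contracts towards $\bar r$, or a contact set brings a state with a new participating column into the pool. The latter can happen at most $k-1$ times. Growing a set of representative states is a familiar device in local planning [11, 12].

For a function $V$, let $\pi_V$ be the stationary randomized policy that expands the current state afresh and takes the first action maximizing $\hat Q_V$. With $c$ a sufficiently large absolute constant, set
$$\eta=\frac{\epsilon}{10H^2},\qquad \Lambda=c\Big(k+\ln\frac{dH}{\epsilon\delta}\Big),$$
$$N=\lceil\Lambda H^2/\eta^2\rceil,\qquad R=\lceil\Lambda/\eta^2\rceil,\qquad M=\lceil H\ln(1/\eta)\rceil .$$

**Algorithm 1.** Put $X_0=\{s_0\}$. For $t=0,\dots,k-1$, expand the states that are new to the pool $X_t$, initialize $X_{t+1}=X_t$, and perform the following *run* for every nonempty $I\subseteq[k]$. Here $V_l$ denotes $\Phi_I\otimes r_l$.

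1. Set $r_0(j)=\max_{X_t}(-\phi_j)$ for $j\in I$.
2. For $l=0,\dots,M-1$, set
$$r_{l+1}(j)=\max_{X_t}\,(\hat TV_l-\phi_j)\quad(j\in I),\qquad B_l=C(\hat TV_l,X_t),$$
and add $C(V_l,Y(B_l))$ to $X_{t+1}$.
3. Simulate $R$ trajectories of $\pi_{V_M}$, each of $M$ steps from $s_0$. The *score* of the run is their mean discounted return.
4. Let $Z$ be the set of states returned by the expansions in step 3. Add $C(V_M,Z)$ to $X_{t+1}$.

Return the highest score $\hat v$ among all runs, and the policy $\hat\pi$ of that run.

### 4.1 Approximation Guarantees

**Lemma 4.** If all expansions are $\eta$-accurate, then in some run $|V_M-J^*|\le2H(\zeta+\eta)$ on $Z$.

**Proof:** The $k+1$ sets $\iota(X_0)\subseteq\dots\subseteq\iota(X_k)$ are nonempty subsets of $[k]$. Hence $\iota(X_t)=\iota(X_{t+1})$ for some $t<k$. Consider the run with this $t$ and with $I=\iota(X_t)$. Every state $s$ that it adds to the pool has $\iota(s)\in I$.

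Put $D_l=\zeta+\max_{j\in I}|r_l(j)-\bar r(j)|$. Lemmas 3 and 1 give
$$\hat TV_l\ge J^*-\alpha D_l-\eta\ \text{ on }X_t,\qquad \hat TV_l\le J^*+\alpha D_l+\eta\ \text{ on }B_l. \tag{2}$$

Fix $j\in I$. Every state satisfies $J^*(s)-\phi_j(s)\le\bar r(j)+\zeta$. The maximum defining $r_{l+1}(j)$ is attained in $B_l$, so
$$r_{l+1}(j)\le\bar r(j)+\zeta+\alpha D_l+\eta.$$
Some $s\in X_t$ has $\iota(s)=j$, and this state satisfies $J^*(s)-\phi_j(s)\ge\bar r(j)-\zeta$. The first inequality of (2) then gives
$$r_{l+1}(j)\ge\bar r(j)-\zeta-\alpha D_l-\eta.$$
Thus $D_{l+1}\le\alpha D_l+2\zeta+\eta$.

The same two bounds on $J^*-\phi_j$, together with $0\le J^*\le H$, give $D_0\le H+2\zeta$. Since $\alpha^M\le\eta$,
$$D_M\le\alpha^M(H+2\zeta)+(1-\alpha^M)H(2\zeta+\eta)\le2H(\zeta+\eta).$$
Now apply Lemma 3 with $X=Z$. ∎

**Theorem 5.** With probability at least $1-\delta$, both $J^*(s_0)-J_{\hat\pi}(s_0)$ and $|J^*(s_0)-\hat v|$ are at most
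$$\frac{4\alpha\zeta}{(1-\alpha)^2}+\epsilon.$$
Algorithm 1 makes $\tilde O(2^kk^3dH^{11}\epsilon^{-4})$ queries, where $\tilde O$ hides a fixed power of $\ln(2dH/(\epsilon\delta))$.

**Proof:** The pool has at most $1+k^22^k(M+1)$ states, and step 3 makes at most $k2^kRM$ expansions in total. An expansion costs $dN$ queries. This gives the query bound.

For a trajectory $(s_h,a_h)$ in step 3, define
$$G=\sum_{h<M}\alpha^hg(s_h,a_h)\in[0,H],\qquad \Delta=\sum_{h<M}\alpha^h\big(J^*(s_h)-Q^*(s_h,a_h)\big)\in[0,H^2].$$
Expectations below are conditional on everything before that step. Telescoping gives
$$\mathbf EG=J^*(s_0)-\mathbf E\Delta-\alpha^M\mathbf EJ^*(s_M). \tag{3}$$
By Hoeffding's inequality, the sample means of $G$ and $\Delta$ in a run are within $H\eta$ and $H^2\eta$ of their expectations, except with probability $4e^{-2\Lambda}$. By the choice of $\Lambda$, with probability at least $1-\delta$ this holds in all runs and all expansions are $\eta$-accurate. Assume this event.

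In the run given by Lemma 4, every expansion in step 3 satisfies $|\hat Q_{V_M}-Q^*|\le2\alpha H(\zeta+\eta)+\eta$. Each chosen action therefore has
$$J^*(s_h)-Q^*(s_h,a_h)\le4\alpha H\zeta+6H\eta.$$
So every sampled $\Delta$ is at most $4\alpha H^2\zeta+6H^2\eta$, and $\mathbf E\Delta\le4\alpha H^2\zeta+7H^2\eta$. By (3), the score of this run, and hence $\hat v$, is at least
$$J^*(s_0)-4\alpha H^2\zeta-9H^2\eta.$$
Rewards are nonnegative, so the winning run satisfies $\hat v\le J_{\hat\pi}(s_0)+H\eta\le J^*(s_0)+H\eta$. Both claims follow from $10H^2\eta=\epsilon$. ∎

Each iteration scans the pool once, so the arithmetic cost is $4^k$ times a polynomial.

## 5 (min,+) Local Planning Algorithm for Episodic MDPs

In this section $J^*=\Phi\otimes\bar r$. The contraction in Lemma 4 is no longer available. Instead we maintain a vector $r\le\bar r$ and raise it by forward and backward passes, a pattern taken from dual and tropical dynamic programming [13, 14]. A guessed function $U$ steers the forward pass. The backward pass keeps $r\le\bar r$ whether or not the guess is right.

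**Pass$(U,\eta)$.** Use $N=\lceil\Lambda H^2/\eta^2\rceil$, with $\Lambda$ fixed in the proof of Theorem 8.

1. Put $X_0=\{s_0\}$. For $h=0,\dots,H-1$, set $B_h=C(U,X_h)$, expand the states of $B_h$, and set $X_{h+1}=Y(B_h)$.
2. For $h=H-1,\dots,0$, update all weights simultaneously by
$$r(j)\leftarrow\max\Big\{r(j),\ \max_{B_h}\big(\hat T(\Phi\otimes r)-\eta-\phi_j\big)\Big\}.$$

**Lemma 6.** Suppose that $r\le\bar r$ before a pass and that its expansions are $\eta$-accurate. Then $r\le\bar r$ afterwards.

Suppose further that $U\ge J^*$, and that for some $I\subseteq[k]$ we have $U(s)\le J^*(s)+\eta$ whenever $\iota(s)\in I$. Then after the pass at least one of the following holds:

1. $(\Phi\otimes r)(s_0)\ge J^*(s_0)-3H\eta$.
2. $\bar r(j)-r(j)\le3H\eta$ for some $j\notin I$.

**Proof:** If $r\le\bar r$, Lemma 1 gives $\hat T(\Phi\otimes r)-\eta\le J^*\le\phi_j+\bar r(j)$ on $B_h$. This proves the first claim.

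Let $W_h$ be $\Phi\otimes r$ just after the update at stage $h$. Let $h^*$ be the largest $h$ with $\iota(B_h)\not\subseteq I$, or $0$ if there is none. We show by backward induction that
$$W_h\ge J^*-3(H-h)\eta+\eta\quad\text{on }B_h,\qquad h^*\le h\le H-1. \tag{4}$$
In the last stage $\hat T(\Phi\otimes r)=J^*$, so $W_{H-1}\ge J^*-\eta$ on $B_{H-1}$.

Suppose (4) holds at $h+1>h^*$. Then $\iota(B_{h+1})\subseteq I$, so
$$U-W_{h+1}\le3(H-h-1)\eta$$
on $B_{h+1}$. By Lemma 2 the same bound holds on $X_{h+1}$. Since $U\ge J^*$, Lemma 1 gives, on $B_h$,
$$W_h\ge\hat TW_{h+1}-\eta\ge J^*-3(H-h-1)\eta-2\eta.$$
This is (4) at $h$.

If some $s\in B_{h^*}$ has $j=\iota(s)\notin I$, then after the pass
$$\phi_j(s)+r(j)\ge W_{h^*}(s)\ge\phi_j(s)+\bar r(j)-3H\eta,$$
and alternative 2 holds. Otherwise $h^*=0$, and (4) gives alternative 1. ∎

### 5.1 Finding a good resolution

To apply Lemma 6 at resolution $\eta$, we must guess the size of those errors $\bar r(j)-r(j)$ that lie between $\eta$ and about $3H\eta$. A finer resolution needs more samples. But there are only $k$ errors, so they cannot make the guess expensive at many resolutions. Set
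$$\ell=\lceil\log_23H\rceil,\qquad K=2^\ell,\qquad m=\big\lceil(\ell+1)\sqrt{k/2}\,\big\rceil,$$
$$\tau_i=2^{-i}\epsilon,\qquad \eta_i=\tau_i/K\qquad(0\le i\le m).$$

**Lemma 7.** Let $e\in[0,\infty)^k$. Put $I_i=\{j:e_j\le\tau_i\}$, and $w_{ij}=\max\{1,\lceil e_j/\eta_i\rceil\}$ for $j\in I_i$. Then $w_{ij}\le K$, and for some $i\in\{0,\dots,m\}$,
$$\prod_{j\in I_i}w_{ij}\le4^{m-i}.$$

**Proof:** Fix $j\in I_0$, and let $i_j$ be the largest $i\le m$ with $j\in I_i$. For $i\le i_j$ we have $e_j/\eta_i\le2^{\ell-(i_j-i)}$, so
$$\log_2w_{ij}\le\max\{0,\ell-(i_j-i)\}.$$
In particular $w_{ij}\le K$. Summing over $i$ and $j$,
$$\sum_{i=0}^m\sum_{j\in I_i}\log_2w_{ij}\le\frac{k\ell(\ell+1)}2\le m(m+1)=\sum_{i=0}^m2(m-i).$$
So for some $i$ the inner sum is at most $2(m-i)$. ∎

**Algorithm 2.** Set $r(j)=-\phi_j(s_0)$. Repeat the following *sweep* $k(m+1)+1$ times, and then return $(\Phi\otimes r)(s_0)$.

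1. Store a copy $r^\circ$ of $r$.
2. For every $0\le i\le m$, every $I\subseteq[k]$, and every $w\in[K]^I$ with $\prod_{j\in I}w_j\le4^{m-i}$, call Pass$(U,\eta_i)$ with
$$U=\min\Big\{H,\ \min_{j\in I}\big(\phi_j+r^\circ(j)+\eta_iw_j\big)\Big\}.$$
For $I=\emptyset$ this means $U=H$.

**Theorem 8.** With probability at least $1-\delta$, Algorithm 2 returns a number in $[J^*(s_0)-\epsilon,\,J^*(s_0)]$. It makes at most
$$C_k\,d\,H^{\sqrt{2k}+5}\,\epsilon^{-2}\,\ln^{k+3}(2dH/\delta)$$
queries, where $C_k$ depends only on $k$.

**Proof:** The number of pairs $(I,w)$ at level $i$ is at most
$$4^{m-i}\sum_{I}\sum_{w\in[K]^I}\prod_{j\in I}\frac1{w_j}\le4^{m-i}(2+\ln K)^k.$$
A pass makes at most $kH$ expansions. So the total number of expansions is at most
$$P=(k(m+1)+1)(m+1)\,4^m(2+\ln K)^k\,kH.$$
Take $\Lambda=\ln(2dP/\delta)$. By Lemma 1, with probability at least $1-\delta$ every expansion is accurate at its own resolution.

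An expansion at level $i$ costs at most $2d\Lambda H^2K^24^i\epsilon^{-2}$ queries. The factors $4^i$ cancel, so the total is at most $2Pd\Lambda H^2K^2\epsilon^{-2}$. The query bound follows from $K<6H$ and $4^m\le4(2K)^{\sqrt{2k}}$.

Assume all expansions are accurate. Initially $r\le\bar r$, because $J^*(s_0)\ge0$. By Lemma 6, $r$ stays below $\bar r$, and it never decreases.

In a given sweep, apply Lemma 7 to $e=\bar r-r^\circ$. The sweep tries the resulting $i$, $I_i$ and $(w_{ij})_j$. For these,
$$\bar r(j)\le r^\circ(j)+\eta_iw_{ij}\le\bar r(j)+\eta_i\qquad(j\in I_i),$$
so $U$ meets the hypotheses of Lemma 6. Also $3H\eta_i\le\tau_i\le\epsilon$.

Hence either the value at $s_0$ is $\epsilon$-accurate from then on, or the set $\{(i,j):\bar r(j)-r(j)\le\tau_i\}$ grows during the sweep. This set has at most $k(m+1)$ elements, so the first case occurs in some sweep. ∎

If the transitions are deterministic, one sample is exact. We may then use Lemma 6 with $\eta=0$ and $I=\{j:r^\circ(j)=\bar r(j)\}$. So $k+1$ sweeps over all subsets $I$ find $J^*(s_0)$ exactly, with $O(2^kk^2dH)$ queries. A growing horizon exponent therefore requires both random transitions and the absence of discounting.

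## 6 Hard Instances

The lower bounds hold even if the planner knows $S$ and $\Phi$ and may query any state.

### 6.1 A hidden subset

We place the usual hidden reward construction (see, e.g., [6]) on the subsets of the columns.

**Theorem 9.** If $k\ge2$, $d\ge k-1$, $H\ge k$ and $\epsilon\le1/4$, then
$$q_{\rm disc}(k,d,H,\epsilon)\ge\frac13\binom{k-2}{\lfloor k/2\rfloor-1}=\Omega\big(2^k/\sqrt k\big).$$

**Proof:** Let $m=\lfloor k/2\rfloor$. The states are an absorbing state $\bot$ and the sets $s$ with $1\in s\subseteq[k-1]$ and $|s|\le m$. Let $s_0=\{1\}$. Action $a$ leads from $s$ to $s\cup\{a\}$ if this is a state different from $s$, and to $\bot$ otherwise.

Let $G$ be either a state of size $m$ or the empty set. The reward is $1$ at $s=G$ and $0$ elsewhere. Then $J^*(s)=\alpha^{m-|s|}\mathbb 1[s\subseteq G]$ and $J^*(\bot)=0$. Give $\bot$ the zero feature row, and put
$$\phi_j(s)=\mathbb 1[j\notin s]\quad(j<k),\qquad \phi_k(s)=\alpha^{m-|s|}.$$
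Then $J^*=\Phi\otimes\bar r$ for $\bar r(j)=\mathbb 1[j\in G]$.

The value $J^*(s_0)$ is $0$ if $G=\emptyset$, and otherwise it is $\alpha^{m-1}\ge1-(m-1)/H>1/2$. Run a planner with $q$ queries on the instance $\emptyset$. Some state $G$ of size $m$ is queried with probability at most $q/\binom{k-2}{m-1}$. Until it is queried, the instances $G$ and $\emptyset$ give identical answers. A correct planner must therefore make this probability at least $1/3$. ∎

### 6.2 Weights at many scales

As in the linear lower bounds [9, 10], each piece of information about the weights will be either hard to locate or faint. We give the weights different orders of magnitude and remove them from the value function one at a time, largest first. The states that reveal a large weight can be located only by guessing the smaller ones.

Fix $m\ge2$, $\lambda\ge1$ and $\sigma=3\epsilon\le1/2$. Put
$$\beta_j=\sqrt{j/2},\qquad \sigma_j=\sigma\lambda^{\beta_j-\beta_m}\qquad(1\le j\le m).$$
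The hidden parameter $\theta$ has $\theta_1=0$, $\theta_j\in[0,\sigma_j]$ for $1<j<m$, and $\theta_m\in\{0,\sigma\}$. Given weight vectors $\bar r_\theta\in\mathbb R^k$, write
$$f_\theta(x)=\min_j\,(x_j+\bar r_\theta(j)),\qquad x\in\mathbb R^k.$$

**Definition.** A *descent* of length $D$ consists of a vector $x^{\rm in}$ and moves $x\mapsto x^{h,a}$, for $0\le h<D$ and $a\in[d]$, all independent of $\theta$. Its *residual* is
$$\rho_\theta(h,x)=f_\theta(x)-\max_af_\theta(x^{h,a}).$$
We require the following of the vectors reachable from $x^{\rm in}$.

1. $f_\theta(x^{\rm in})=\theta_m$.
2. After $D$ moves, $f_\theta(x)$ equals a number $z(x)\in[-\frac12,\frac12]$ that does not depend on $\theta$.
3. Each $(h,x)$ determines an index $i\in\{2,\dots,m\}$ and, for each $1<j<i$, an interval of length $\sigma_i/\lambda$. We have $0\le\rho_\theta(h,x)\le\sigma_i/(2\lambda)$, and $\rho_\theta(h,x)=0$ unless every such $\theta_j$ lies in its interval.

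**Lemma 10.** Fix $\theta_m$, and let $\theta_j$, for $1<j<m$, be independent and uniform on $[0,\sigma_j]$. At every $(h,x)$ of a descent,
$$\mathbf E_\theta\,\rho_\theta(h,x)^2\le\tfrac14\sigma^2\lambda^{-\sqrt{2m}}.$$

**Proof:** Let $i$ be as in condition 3, and put $F(y)=\max\{0,\,1-\beta_i+\sqrt{y/2}\}$. Then
$$\mathbf E_\theta\,\rho_\theta^2\le\frac{\sigma_i^2}{4\lambda^2}\prod_{1<j<i}\min\Big\{1,\frac{\sigma_i}{\lambda\sigma_j}\Big\}=\frac{\sigma^2}4\,\lambda^{-2\beta_m+2\beta_i-2-\sum_{1<j<i}F(j)}.$$
It suffices to show that $\sum_{1<j<i}F(j)\ge2\beta_i-2$. For $i=2$ both sides vanish. For $i=3$ it reads $2-\sqrt{3/2}\ge\sqrt6-2$, which is true.

For $i\ge4$, the function $F$ is nondecreasing, $F(1)<1/3$ and $F(i)=1$. Moreover,
$$\int_0^iF(y)\,dy=4\int_0^1v(v+\beta_i-1)\,dv=2\beta_i-\tfrac23.$$
Hence $\sum_{1<j<i}F(j)\ge\int_0^iF-F(1)-F(i)\ge2\beta_i-2$. ∎

**Lemma 11.** If there is a descent of length $D\le H-2$, then
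$$q_{\rm epi}(k,d,H,\epsilon)\ge\frac{\lambda^{\sqrt{2m}}}{162\,\epsilon^2}.$$

**Proof:** Define an MDP $\mathcal M_\theta$ on states $(h,x,b)$, where $h$ is the stage and $b$ is the reward. Let $s_0=(0,x^{\rm in},0)$.

- For $h<D$, action $a$ leads to $(h+1,x^{h,a},b')$, where $b'$ is Bernoulli with mean $\frac12+\rho_\theta(h,x)$.
- For $h=D$, every action leads to $(D+1,\,x-z(x)\mathbf 1,\,\frac12+z(x))$.
- For $D<h<H-1$, every action leads to $(h+1,x,\frac12)$.

The reachable states form a finite set that does not depend on $\theta$. We have $f_\theta(x)=0$ at all stages after $D$. Backward induction gives
$$J^*(h,x,b)=b+\tfrac12(H-1-h)+f_\theta(x).$$
Thus $J^*=\Phi\otimes\bar r_\theta$ for the features $\phi_j(h,x,b)=b+\frac12(H-1-h)+x_j$. In particular $J^*(s_0)=\frac12(H-1)+\theta_m$, so an $\epsilon$-accurate estimate identifies $\theta_m$.

Consider a planner that is stopped after $q$ queries. Let $P_\theta$ be the law of its transcript on $\mathcal M_\theta$. Let $P_0$ be the law when all the Bernoulli means are replaced by $\frac12$. For $0\le\rho\le\frac14$,
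$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\rho)\big)=-\tfrac12\ln(1-4\rho^2)\le4\rho^2.$$
Under $P_0$ the queries do not depend on $\theta$. The chain rule and Lemma 10 therefore give, for either value of $\theta_m$,
$$\mathbf E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le\kappa:=q\sigma^2\lambda^{-\sqrt{2m}}.$$
By the inequalities of Pinsker and Jensen, both mixtures $\mathbf E_\theta P_\theta$ are within total variation distance $\sqrt{\kappa/2}$ of $P_0$. For a correct planner they are at distance at least $1/3$ from each other. Hence $\kappa\ge1/18$, and $\sigma^2=9\epsilon^2$ gives the claim. ∎

**Theorem 12.** Let $k\ge2$, $H\ge16k^2$ and $\epsilon\le1/(12k^2)$. Then
$$q_{\rm epi}(k,d,H,\epsilon)\ge\frac1{162\,\epsilon^2}\Big(\frac H{16k^2}\Big)^{\sqrt{2k}}\qquad\text{if }d\ge k-1.$$
For every $d\ge2$, the same bound holds with exponent $\sqrt k$.

**Proof:** We construct two descents and apply Lemma 11. Unused actions copy action $1$.

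*The descent with $k-1$ actions.* Take $m=k$, $\bar r_\theta=\theta$, and
$$L=\Big\lfloor\frac{H-2}{k-1}\Big\rfloor,\qquad \lambda=\frac L{4k}\ge\frac H{8k^2},\qquad \gamma_i=\frac{\sigma_i}{2\lambda}=\frac{2k\sigma_i}L.$$
Start from $x^{\rm in}=(\sigma,\dots,\sigma,0)$, which satisfies condition 1.

There are phases $i=k,k-1,\dots,2$, of $L$ moves each, so $D\le H-2$. A move in phase $i$ first forms the vector $y$ with
$$y_j=\min\{x_j,\,x_i+\sigma_i\}\quad(j<i),\qquad y_j=x_j\quad(j\ge i).$$
Action $a\in\{1,\dots,i-1\}$ then subtracts $\gamma_i$ from $y_a$.

Since $x_i+\sigma_i+\theta_j\ge x_i+\theta_i$, we have $f_\theta(y)=f_\theta(x)$. Every action therefore lowers $f_\theta$ by an amount in $[0,\gamma_i]$. If the residual is positive, every action strictly lowers it, which forces
$$f_\theta(y)\le y_a+\theta_a<f_\theta(y)+\gamma_i\qquad\text{for all }a<i.$$
As $\theta_1=0$, this gives $|\theta_j-(y_1-y_j)|<\gamma_i$ for $1<j<i$. Condition 3 follows.

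In phase $i$ some action $a<i$ is used at least $L/k$ times. At the end of the phase $x_a\le x_i+\sigma_i-2\sigma_i$, and hence
$$x_a+\theta_a\le x_i+\theta_i.$$
This inequality persists, because later phases fix $x_i$ and never raise a coordinate. At the end it holds for every $i\ge2$, each with some $a<i$, so $f_\theta(x)=x_1$. The total decrease of $f_\theta$ is at most $\sum_iL\gamma_i\le2k^2\sigma\le\frac12$. Condition 2 follows, and this proves the first bound.

*The descent with two actions.* The case $k=2$ is covered by the first bound, so let $k\ge3$. Take $m=\lceil k/2\rceil$ and
$$\bar r_\theta=(0,\theta_2,-\theta_2,\dots,\theta_m,-\theta_m),$$
duplicating a column if $k$ is even. Write $x=(t,\,u_2-c_2,\,u_2+c_2,\dots,u_m-c_m,\,u_m+c_m)$, so that
$$f_\theta(x)=\min\Big\{t,\ \min_{2\le j\le m}\big(u_j-|\theta_j-c_j|\big)\Big\}.$$
Set
$$L=\Big\lfloor\frac H{2m^2}\Big\rfloor,\qquad \lambda=\frac L4\ge\frac H{16k^2},\qquad \gamma_i=\frac{\sigma_i}L.$$
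Start with $t=u_m=c_m=\sigma$, and with $u_j=2\sigma$ and $c_j=0$ for $1<j<m$. Condition 1 holds. All moves will preserve $u_j\ge t$ and $c_j\in[0,\sigma_j]$.

A *split* of $j$ lowers $u_j$ by $\omega=(u_j-t)/2$. According to the action, it replaces $c_j$ by $c_j+\omega$ or $c_j-\omega$, truncated to $[0,\sigma_j]$. Neither action raises the term $u_j-|\theta_j-c_j|$. The action that moves $c_j$ towards $\theta_j$ preserves this term if $|\theta_j-c_j|\ge\omega$, and otherwise leaves it at least $t$. So a split has residual zero.

In phase $i$, a *round* splits each $j$ with $1<j<i$ once, and a *drop* lowers $t$ by $\gamma_i$ under either action. The phase consists of $L$ rounds, followed by $L$ repetitions of a drop and a round. The phases are $i=m,\dots,2$, and their total length is at most $(m-1)(2m-3)L\le H-2$.

We claim that before each drop of phase $i$, and at the end of that phase, $u_j-t\le\gamma_i$ for $1<j<i$. These gaps are at most $\sigma_i$ when the phase begins. For $i=m$ this holds by construction, and for $i<m$ it follows by induction from $\gamma_{i+1}\le\lambda\sigma_i/L\le\sigma_i$. The first $L$ rounds reduce the gaps to at most $2^{-L}\sigma_i\le\gamma_i$. A drop followed by a round preserves this bound, which proves the claim.

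A drop has residual in $[0,\gamma_i]$. If the residual is positive, then $u_j-|\theta_j-c_j|>t-\gamma_i$ for all $j$. By the claim, $|\theta_j-c_j|<2\gamma_i$ for $1<j<i$. Since $4\gamma_i=\sigma_i/\lambda$, condition 3 holds.

Phase $i$ lowers $t$ by $\sigma_i$, while $u_i$ and $c_i$ stay fixed from the start of that phase onwards. After the phase, therefore, $u_i-|\theta_i-c_i|\ge u_i-\sigma_i\ge t$. At the end $f_\theta(x)=t\in[-m\sigma,\sigma]$, which gives condition 2. Since $2m\ge k$, the second bound follows. ∎

## 7 Conclusion

We determined how much of the scan over states in MPADP is needed for planning from one state. With discounting, $2^k$ queries are necessary and sufficient up to polynomial factors, and the policy guarantee of the MPPBE is retained at that state. Without discounting, the horizon exponent lies between $\sqrt{2k}$ and $\sqrt{2k}+5$ when $d\ge k-1$.

For conventional linear features, an episodic problem becomes a discounted one when the rewards and features of stage $h$ are multiplied by $\alpha^{H-h}$. In a $(\min,+)$ span this would also rescale the unknown weights, differently in each stage. Theorems 5 and 12 show that the obstruction is real. The discount factor, which [1] identifies as one reason why $T$ is not $(\min,+)$ linear, is what keeps the horizon exponent bounded.

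Several questions remain. We have not optimized the polynomial in Theorem 5 or the additive $5$ in Theorem 8. With two actions, the leading term of the episodic exponent is located only between $\sqrt k$ and $\sqrt{2k}$. Theorem 8 assumes an exact basis. Finally, both algorithms return to earlier states, and we do not know what is possible from trajectories alone.
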